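# Small Private Prediction Errors in Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the prediction-aware framework of Capitaine et al. (2025), agents privately forecast a state of nature before playing, and the guarantees depend on the *number* of wrong forecasts. We determine what can be guaranteed from their *size* instead. Suppose that costs lie in $[-1,1]$, rounds are i.i.d. with a known law, and forecasts misstate the costs by at most $\sigma$ on average. In the worst case over finite games, the optimal long-run contextual regret per round is $(2+o(1))/\log_2(1/\sigma)$ for two agents as $\sigma\to0$. For $J\ge3$ agents it does not vanish: it tends to $2-4/J$. With a shared forecast it is at most $2\sigma$. The lower bounds hold even for agents who know the game, share randomness and communicate between rounds. They use exponentially many states and actions in $1/\sigma$. Constant regret requires that many states, since regret $16\sqrt{\sigma\ln m}$ per round is attainable with $m$ states. We also construct smooth games with price-of-anarchy bound $\gamma$ in which arbitrarily small private errors force a social cost approaching $\gamma^2$ times the optimum as $J$ grows.

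## 1 Introduction.

Contextual games (Sessa et al., 2021) describe repeated interactions whose payoffs depend on a changing state of nature. Capitaine et al. (2025) consider agents who only have a private prediction of this state when they move. Their algorithm POMWU approaches a contextual coarse correlated equilibrium and, in smooth games, the price-of-anarchy bound. The rates depend on the number $L^j_T$ of rounds in which each agent $j$ mispredicts the state.

Counting errors treats a nearly correct forecast like a useless one. If states are finely spaced, an excellent predictor may have $L^j_T=T$, and the guarantees say nothing. Since costs are linear in the state, one would hope to charge each error by its size, as in optimistic online learning (Rakhlin and Sridharan, 2013). This leads to our question:

> If every agent predicts the payoffs to within $\sigma$, how close can the agents get to equilibrium and to the price-of-anarchy bound?

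**Contributions.** We keep the protocol and the regret of Capitaine et al. Rounds are i.i.d. with a known law unless stated otherwise.

- First, we find the optimal long-run regret per round, in the worst case over games of any finite size. It is $(2+o(1))/\log_2(1/\sigma)$ for two agents and tends to $2-4/J$ for $J$ agents (Corollary 1). The optimal algorithm deliberately blurs its predictions, at depths that double from round to round.
- Second, we identify two ways around this limit. A shared prediction gives regret $2\sigma$ per round, and a set of $m$ states gives $16\sqrt{\sigma\ln m}$ (Proposition 4). The latter is optimal up to a logarithmic factor when the number of agents may grow (Proposition 5).
- Third, we show that the welfare guarantee can also fail under arbitrarily small errors, as soon as there are three agents (Proposition 6). It survives if predictions are i.i.d. given the state (Proposition 7).
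- Finally, we extend the upper bound of Corollary 1 to adversarial sequences, provided that agents share random coins and disclose their predictions after each round (Proposition 8).

**Additional related works.** The later prediction-aware bounds of Xia et al. (2026) also count errors. Tsuchiya et al. (2025) give upper and lower bounds for corrupted dynamics against a fixed comparator, and Liu et al. (2026) obtain constant regret in static games. Faster learning cannot remove our lower bounds, which hold when the game is known. Ferguson et al. (2026) and Handina et al. (2026) show that agents who play an equilibrium of their *predicted* game can be very sensitive to prediction errors. Our lower bounds cover every way of using the predictions.

The fragility of equilibria under almost complete information is classical (Rubinstein, 1989; Carlsson and van Damme, 1993; Kajii and Morris, 1997). Closest in spirit to our construction is the three-player game of Simon and Tomkowicz (2018), where a tree-like information structure on an uncountable space rules out measurable approximate equilibria. Our games are finite and have Bayesian equilibria. Here the obstruction comes from a comparator that sees the state, and it persists under correlated play. Our algorithm uses the Markov chain of iterated expectations of Samet (1998). It also uses the idea of Hart and Schmeidler (1989) that a deviation is neutralized by imitating its distribution.

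**Organization.** Section 2 gives the model and Section 3 the results. Technical lemmas are in Appendix A and proofs in Appendix B.

**Example 1.** Let states and actions be the vertices of a graph that locally looks like a tree of large degree. Three agents each see a random neighbor of the state $Z$. An agent is rewarded for choosing a vertex that is near $Z$ and lies on the path between the other two choices. Nearness is measured on a long scale, so neighboring states have almost the same payoffs.

Everyone would be rewarded if all chose the same vertex near $Z$. However, an agent cannot tell which neighbor of her prediction is $Z$. Any nearby vertex she picks therefore lies, with high probability, on her own branch out of $Z$. The three choices form a tripod. None of them lies between the other two, whereas $Z$ lies between every pair.

## 2 Model.

**Notation.** We write $[J]=\{1,\dots,J\}$ and $\Delta_K$ for the simplex on $K$ actions. A superscript $-j$ refers to all agents but $j$. Costs are extended multilinearly to mixed strategies.

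**Setting.** There are $J\ge2$ agents with $K\ge2$ actions each. The cost of agent $j$ under the profile $a$ and the state $z\in\mathcal Z\subset\mathbb R^d$ is $c^j(a,z)=\langle\phi^j(a),z\rangle$. We keep both standing assumptions of Capitaine et al.

**Assumption 1.** $|c^j(a,z)|\le1$ for all $j$, $a$ and $z\in\mathcal Z$.

**Assumption 2.** $\mathcal Z$ is finite, of size $m\ge2$.

Every cost table has this linear form, as one sees by taking the states to be basis vectors. We measure errors by their effect on costs, through the seminorm
$$\|z\|=\max_{j,a}|\langle\phi^j(a),z\rangle|.$$

In round $t$, nature draws $\omega_t=(Z_t,\hat Z^1_t,\dots,\hat Z^J_t)\in\mathcal Z^{J+1}$. Agent $j$ sees $\hat Z^j_t$ and plays $w^j_t\in\Delta_K$. She then observes $Z_t$ and her cost vector $c^j(\cdot,w^{-j}_t,Z_t)$. Except in Proposition 8, the $\omega_t$ are i.i.d. with law $P$.

**Definition 1.** Let $\mathrm{err}(\omega)=\max_j\|\hat z^j-z\|$. An *instance* is a game together with a law $P$. It is *$\sigma$-accurate* if $\mathbb E_P[\mathrm{err}]\le\sigma$.

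A *dynamics* is any joint rule under which $w^j_t$ is a function of $\hat Z^j_t$, of the complete history of all agents before round $t$, and of shared coins independent of nature. It may depend on the instance and on $T$. Our lower bounds apply to this whole class.

**Regret and equilibrium.** The contextual external regret is
$$\mathfrak R^j_T=\max_{\pi:\mathcal Z\to\Delta_K}\sum_{t\le T}\big[c^j(w_t,Z_t)-c^j(\pi(Z_t),w^{-j}_t,Z_t)\big].$$
Let $\hat\nu_T(z)$ be the average of $w^1_t\otimes\dots\otimes w^J_t$ over the rounds with $Z_t=z$. By linearity, the best average gain from a unilateral deviation from $\hat\nu_T$ equals
$$\mathrm{Gap}_T=\max_j\mathfrak R^j_T/T.$$
Thus $\hat\nu_T$ is an $\varepsilon$-contextual coarse correlated equilibrium exactly when $\mathrm{Gap}_T\le\varepsilon$. Swap regret is at least external regret, so our lower bounds also apply to correlated equilibria.

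For error counts, one has $\mathfrak R^j_T\le2L^j_T+\sqrt{2mT\ln K}$ (Lemma 3 with $N=1$ and no blur). The price of an error in this bound does not depend on the size of the game. The corresponding quantity for error sizes is
$$V_J(\sigma)=\sup_{\sigma\text{-accurate instances}}\ \limsup_{T\to\infty}\ \inf_{\text{dynamics}}\ \mathbb E[\mathrm{Gap}_T],$$
where the supremum is over instances with $J$ agents and any $m,K,d$. Trivially $V_J\le2$.

**Social welfare.** Let $C(a,z)=\sum_jc^j(a,z)$ and $C^\star=\mathbb E[\min_aC(a,Z)]$. For $\delta>0$ and $0\le\mu<1$, a game is *$(\delta,\mu)$-smooth* if
$$\sum_jc^j(a^j_\star,a^{-j},z)\le\delta\,C(a_\star,z)+\mu\,C(a,z)\qquad\text{for all }a,a_\star,z.$$
Put $\gamma=\delta/(1-\mu)$. Capitaine et al. show that the average social cost is asymptotically at most $\gamma C^\star$ when the number of mispredictions is $o(T)$.

## 3 Learning with small prediction errors.

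**Lower bounds.** We first turn Example 1 into a bound with the optimal constant.

**Proposition 1.** *Let $J\ge2$ and $\sigma,\varepsilon\in(0,1]$. There is an instance with $K=m$ and $\ln m=O(\sigma^{-1}\ln(J/\varepsilon))$, in which $\mathrm{err}\le\sigma$ surely and predictions are i.i.d. given the state, such that for every $T$ and every dynamics,*
$$\frac1{JT}\sum_j\mathbb E[\mathfrak R^j_T]\ \ge\ \begin{cases}\dfrac2{\log_2(12/\sigma)}-\varepsilon&\text{if }J=2,\\[2mm] 2-\dfrac4J-\varepsilon&\text{if }J\ge3.\end{cases}$$

The proof uses one comparator, fixed in advance. For large $J$, the bound says that an arbitrarily small error can cost almost the maximal price $2$.

The failure for $J\ge3$ also occurs with Euclidean errors.

**Proposition 2.** *Let $J\ge3$ and $\sigma,\varepsilon\in(0,1]$. There is an instance with all states and features in the Euclidean unit ball, and $\|\hat Z^j-Z\|_2\le\sigma$ surely, such that $\mathbb E[\mathrm{Gap}_T]\ge1-2/J-\varepsilon$ for every $T$ and every dynamics.*

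**Algorithm.** Like POMWU, our algorithm keeps one multiplicative-weights learner per state. It differs in which learner it consults. Agent $j$ replaces her prediction by a random state $Y^j_t$, called her *blur*, whose conditional law depends only on $t$ and $\hat Z^j_t$.

> **Algorithm 1.** Blurred MWU for agent $j$, with block length $N$.
>
> 1. Set $\eta=\sqrt{2m\ln K/(NT)}$, and let $\pi^j(z)$ be uniform for every $z$.
> 2. In each block of $N$ rounds the agent is *idle* or *active*. If idle, she plays uniformly.
> 3. If active, she plays $w^j_t=\sum_y\mathbb P(Y^j_t=y\mid\hat Z^j_t)\,\pi^j(y)$.
> 4. After an active block, for each state $z$ and action $a$, she multiplies $\pi^j(z)[a]$ by $\exp\big(-\eta\sum_{t\in\text{block}:\,Z_t=z}c^j(a,w^{-j}_t,z)\big)$ and renormalizes.

Let $Q^j$ be the Markov kernel that resamples $\omega$ from $P$ conditionally on its coordinate $\hat z^j$. The *blur of depth $r\geq1$* of agent $j$ with partner $k$ is the state coordinate of a sample from $(Q^jQ^k)^r(\omega,\cdot)$. Since $Q^j$ is applied first, its law depends on $\omega$ only through $\hat z^j$. In words, the agent guesses what her partner saw, then what the partner would guess that she saw, and so on.

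The *doubling schedule* with parameter $b\ge1$ has $N=b$. In block $i$, only agents $i$ and $i+1$ (modulo $J$) are active. They are partners, and they use the depths $1,2,4,\dots,2^{b-1}$ in turn. The resulting dynamics is deterministic and uses no communication. It requires $P$, but no knowledge of the payoffs beyond each agent's own feedback.

**Equilibrium.** At depth $r$, the two blurs are $2r$ steps apart along a stationary chain, while the true state is $r$ steps from each. So an agent at depth $r$ does about as well as her comparator at depth $2r$, and the regrets telescope.

**Proposition 3.** *Consider a $\sigma$-accurate instance, and suppose that $Jb$ divides $T$. If all agents use Algorithm 1 with the doubling schedule, then*
$$\mathbb E[\mathrm{Gap}_T]\le2-\frac4J+\frac{4+16\cdot2^b\sigma}{Jb}+\sqrt{\frac{2bm\ln K}T}+2\sqrt{\frac JT}.$$

For other horizons, the leftover rounds add at most $2Jb$ to the regret. For small $\sigma$, take
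$$b=\big\lfloor\log_2(1/\sigma)-\log_2\log_2(1/\sigma)\big\rfloor.\tag{1}$$
Then $2^b\sigma\le1/\log_2(1/\sigma)$. Combining with Proposition 1 gives our main result.

**Corollary 1.** *As $\sigma\to0$,*
$$V_2(\sigma)=\frac{2+o(1)}{\log_2(1/\sigma)},\qquad\text{and for }J\ge3,\qquad2-\frac4J\le V_J(\sigma)\le2-\frac4J+\frac{4+o(1)}{J\log_2(1/\sigma)}.$$

In the worst case, it is therefore asymptotically optimal to let two agents at a time use their predictions while all others ignore theirs.

**Shared predictions and the number of states.** Capitaine et al. ask what agents gain by sharing a predictor. In their analysis, sharing removes a condition on the horizon. When errors are measured by size, it changes the long-run regret.

**Proposition 4.** *On every $\sigma$-accurate instance, Algorithm 1 with $N=1$, all agents active, and suitable blurs depending only on $P$ and $\|\cdot\|$ satisfies*
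$$\mathbb E[\mathrm{Gap}_T]\le16\sqrt{\sigma\ln m}+\sqrt{2m\ln K/T}+2\sqrt{J/T}.$$
*If $\hat Z^1=\dots=\hat Z^J$ almost surely, the first term can be replaced by $2\sigma$.*

For fixed $J\ge3$, Propositions 1 and 4 show that the number of states needed to force a constant gap is $\exp(\Theta(1/\sigma))$. With many agents, the square root is also necessary.

**Proposition 5.** *Let $\theta\in(0,1/2]$ and $0<\sigma\le\theta^2$. There is a $\sigma$-accurate instance with $J=\lceil32/\theta\rceil$ agents and $\sqrt{\sigma\ln m}=O\big(\theta\sqrt{\ln(1/\theta)}\big)$, such that $\mathbb E[\mathrm{Gap}_T]\ge\theta/16$ for every $T$ and every dynamics.*

**Social welfare.** Large regret does not by itself imply poor welfare, so a separate construction is needed.

**Proposition 6.** *Let $J\ge3$, $\gamma>1$ and $\sigma,\varepsilon\in(0,1]$. There is a $(\gamma,0)$-smooth instance with costs in $[0,1]$ and $C^\star>0$, in which $\mathrm{err}\le\sigma$ surely and predictions are independent given the state, such that in every round of every dynamics,*
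$$\mathbb E[C(w_t,Z_t)]\ge(1-\varepsilon)\,\frac{\gamma^2}{1+2(\gamma-1)/J}\;C^\star.$$

The fraction exceeds $\gamma$ for every $J\ge3$ and tends to $\gamma^2$. As costs are nonnegative, the game is also $(\gamma,\mu)$-smooth for all $\mu\in(0,1)$. In this instance the agents' predictions have different conditional laws. Among conditionally independent predictions, that feature is needed.

**Proposition 7.** *Consider a $\sigma$-accurate, $(\delta,\mu)$-smooth instance whose predictions are i.i.d. given the state. If each agent runs one multiplicative-weights learner per value of her own prediction, with $\eta=\sqrt{2m\ln K/T}$, then*
$$\frac1T\sum_t\mathbb E[C(w_t,Z_t)]\le\gamma\,(C^\star+2J\sigma)+\frac J{1-\mu}\sqrt{\frac{2m\ln K}T}.$$

**Robustness.** Finally, we drop the law $P$. Nature now chooses $\omega_t$ as a function of the past, without seeing the coins of round $t$.

**Proposition 8.** *Suppose that agents know $\|\cdot\|$, share random coins, and disclose their predictions after each round. For every $b\ge1$ there is a dynamics such that, whenever $\mathbb E\sum_t\mathrm{err}(\omega_t)\le\sigma T$,*
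$$\mathbb E[\mathrm{Gap}_T]\le2-\frac4J+\frac4{Jb}+\frac{2^{b+3}\sigma}b+O(T^{-1/4}).$$
*The hidden constant depends on $J,m,K,b$.*

Proposition 1 already allows shared coins and disclosure. With the choice (1), the bounds of Corollary 1 therefore also hold in this adversarial model, for each fixed $J$.

## 4 Conclusion

In the worst case over large games, accurate private predictions give two agents only inverse-logarithmic regret, and they give three or more agents no vanishing regret at all. Replacing the error count of Capitaine et al. by the error size thus requires something more, such as a shared predictor or a factor that grows with the game.

Three questions remain open. For fixed $J$, we have not found the exact joint dependence on $\sigma$ and $m$. For two agents, we do not know whether the worst-case *swap* regret vanishes with $\sigma$. We also do not know whether $\gamma^2$ is the worst possible welfare ratio.

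## A Technical lemmas.

**Graphs.** For all $q,g\ge3$ there is a connected $q$-regular graph of girth at least $g$ with at most $4q^g$ vertices (Erdős and Sachs, 1963).

Fix $n\ge1$ and a finite graph $G$ of girth greater than $8n$. Write $|xy|$ for the graph distance, and set
$$\psi(x,y)=\max\{0,\,1-|xy|/n\}.$$
The union of two distinct non-backtracking walks with the same endpoints contains a cycle. This gives:

**(U)** Two vertices are joined by at most one non-backtracking walk of length at most $4n$. Such a walk is the unique geodesic between them.

In all lower bounds, states and actions are the vertices of $G$. Given $q$-regular spanning subgraphs $G^1,\dots,G^J$, the *neighbor law* draws $Z$ uniformly. It then draws each $\hat Z^j$ independently and uniformly among the $G^j$-neighbors of $Z$. Unless stated otherwise, $G^j=G$.

**Lemma 1.** *Let $s^1,\dots,s^J$ map vertices to vertices. Under the neighbor law, put $a^j=s^j(\hat Z^j)$ and $\ell_j=|Za^j|$. With probability at least $1-J^2/q$, the following* star event *holds.*

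1. *The $\hat Z^j$ are distinct. If $\ell_j\le2n$, then $\ell_j\ge1$ and the geodesic from $Z$ to $a^j$ starts with the edge $Z\hat Z^j$.*
2. *If $j\ne k$ and $\ell_j,\ell_k\le2n$, then $|a^ja^k|=\ell_j+\ell_k$.*

*Proof.* Two given predictions coincide with probability at most $1/q$.

Now condition on $\hat Z^j=u$. Then $a^j$ is fixed, and $Z$ is uniform among the $q$ neighbors of $u$ in $G^j$. Suppose that $\ell_j\le2n$, and that the geodesic from $Z$ to $a^j$ is empty or does not start with $Zu$. Prepending the edge $uZ$ gives a non-backtracking walk from $u$ to $a^j$ of length at most $2n+1$. By (U), this happens for at most one value of $Z$.

Hence item 1 fails with probability at most $\big(\binom J2+J\big)/q\le J^2/q$. Under item 1, the walk $a^j\to Z\to a^k$ is non-backtracking, so (U) gives item 2. ∎

**Lemma 2.** *Suppose that each agent's action set is identified with $\mathcal Z$. For a profile of maps $s=(s^j)_j$, put $a^j=s^j(\hat Z^j)$ and*
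$$R=\frac1J\sum_j\big[c^j(a,Z)-c^j(Z,a^{-j},Z)\big].$$
*Every dynamics satisfies*
$$\mathbb E[\mathrm{Gap}_T]\ge\frac1{JT}\sum_j\mathbb E[\mathfrak R^j_T]\ge\min_s\mathbb E[R],\qquad\mathbb E[C(w_t,Z_t)]\ge\min_s\mathbb E[C(a,Z)].$$

*Proof.* Use the comparator $\pi(z)=z$. In round $t$, condition on the past and on the coins. Each $w^j_t$ is then a fixed function of $\hat Z^j_t$, and $\omega_t$ still has law $P$. Independently for every $j$ and $u$, draw $s^j(u)$ from the mixed strategy that $j$ would play on seeing $u$. By multilinearity, this preserves all the expected costs involved. ∎

**Algorithm 1.** In an active round of agent $j$, with her current policy $\pi^j$, define
$$D^j_t=c^j(w_t,Z_t)-c^j(\pi^j(Z_t),w^{-j}_t,Z_t).$$
In idle rounds put $D^j_t=2$. Let $\bar D^j_t$ be the conditional expectation of $D^j_t$ given the past.

**Lemma 3.** *Whatever is played in the active rounds, the updates of Algorithm 1 ensure*
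$$\mathfrak R^j_T\le\sum_tD^j_t+\sqrt{2NmT\ln K}.$$
*If moreover $\sum_t\bar D^j_t\le AT$ almost surely for all $j$, then*
$$\mathbb E[\mathrm{Gap}_T]\le A+\sqrt{2Nm\ln K/T}+2\sqrt{J/T}.$$

*Proof.* Let $n_{z,i}$ be the number of occurrences of $z$ in the $i$-th active block. The learner $\pi^j(z)$ runs exponential weights on losses in $[-n_{z,i},n_{z,i}]$. Its regret is at most $\ln K/\eta+\frac\eta2\sum_in_{z,i}^2$, by the standard argument with Hoeffding's lemma (Cesa-Bianchi and Lugosi, 2006, proof of Theorem 2.2). Sum over $z$ and use $\sum_{z,i}n_{z,i}^2\le NT$. Since an idle round adds at most $2$ to the regret, the first claim follows.

Next, $M^j=\sum_t(D^j_t-\bar D^j_t)$ is a sum of martingale differences, each of variance at most $4$. Therefore $\mathbb E\max_jM^j\le\big(\sum_j\mathbb E(M^j)^2\big)^{1/2}\le2\sqrt{JT}$. ∎

**Lemma 4.** *Fix $P$ and partners $j\neq k$. There is a stationary sequence of states $(X_i)_{i\in\mathbb Z}$ with the following property for every $r\ge1$. If $\omega\sim P$, and $Y^j,Y^k$ are blurs of depth $r$ drawn independently given $\omega$, then*
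$$(Y^j,Z,Y^k)\overset{\text{law}}=(X_{-r},X_0,X_r)\qquad\text{and}\qquad\mathbb E\|X_r-X_0\|\le4r\,\mathbb E_P[\mathrm{err}].$$

*Proof.* The kernels $Q^j$ and $Q^k$ are conditional expectations, hence reversible for $P$. So the time reversal of $Q^kQ^j$ is $Q^jQ^k$. Take the two-sided stationary chain with kernel $Q^kQ^j$ and marginal $P$, and let $X_i$ be its state coordinate at time $i$. Given the chain at time $0$, its past and future are independent and evolve by $Q^jQ^k$ and $Q^kQ^j$ respectively. This proves the identity in law.

A step of $Q^j$ preserves $\hat z^j$. It therefore moves the state from $z$ to $z'$ with $\|z-z'\|\le\|z-\hat z^j\|+\|z'-\hat z^j\|$. By stationarity, the mean displacement is at most $2\,\mathbb E_P[\mathrm{err}]$. The same holds for $Q^k$, and there are $2r$ steps in total. ∎

## B Proofs.

### Proof of Proposition 1.

Take $n=\lceil2/\sigma\rceil$ and $q=\lceil4J^2/\varepsilon\rceil$. Use the neighbor law on an Erdős–Sachs graph of degree $q$ and girth greater than $8n$. Then $\ln m=O(n\ln q)$. The costs are
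$$c^j(a,z)=1-2\,\psi(a^j,z)\,B^j(a),$$
for functions $B^j$ with values in $[0,1]$ defined below. Adjacent states satisfy $\|z-z'\|\le2/n\le\sigma$.

With $\psi_j=\psi(a^j,Z)$, the quantity in Lemma 2 is $R=2S/J$, where
$$S=\sum_jB^j(Z,a^{-j})-\sum_j\psi_jB^j(a).$$
We have $|R|\le2$, and the star event fails with probability at most $\varepsilon/4$. So a lower bound on $R$ on the star event gives the same bound, minus $\varepsilon$, on $\mathbb E[R]$. From now on we work on the star event.

*Case $J\ge3$.* Let $B^j(a)=1$ if
$$|a^ka^l|=|a^ka^j|+|a^ja^l|$$
for all distinct $k,l\ne j$ such that $|a^ja^k|\le2n$ and $|a^ja^l|\le2n$. Otherwise let $B^j(a)=0$. By item 2 of Lemma 1, $B^j(Z,a^{-j})=1$ for every $j$.

Only agents in $I=\{j:\ell_j<n\}$ have $\psi_j>0$. Suppose that $|I|\ge3$, and take distinct $j,k,l\in I$. Then $|a^ja^k|$ and $|a^ja^l|$ are at most $2n$, and
$$|a^ka^j|+|a^ja^l|=|a^ka^l|+2\ell_j>|a^ka^l|.$$
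So $B^j(a)=0$ for all $j\in I$. Whatever the size of $I$, we conclude that
$$\sum_{j\in I}B^j(a)\le2.\tag{2}$$
Hence $S\ge J-2$ and $R\ge2-4/J$.

*Case $J=2$.* Put $\beta=\log_2(4n)\le\log_2(12/\sigma)$. Let $\bar x$ be the projection of $x$ onto $[1,n]$, and define
$$F(x)=1-\frac{\log_2\bar x}\beta\in\Big[\frac2\beta,1\Big],\qquad B^1(a)=B^2(a)=F(|a^1a^2|).$$
Then $R=S=F(\ell_1)+F(\ell_2)-(\psi_1+\psi_2)F(|a^1a^2|)$.

If $\ell_1+\ell_2\le n$, then $\ell_1,\ell_2\ge1$ and $|a^1a^2|=\ell_1+\ell_2$. Therefore
$$S\ge F(\ell_1)+F(\ell_2)-2F(\ell_1+\ell_2)=\frac1\beta\log_2\frac{(\ell_1+\ell_2)^2}{\ell_1\ell_2}\ge\frac2\beta.$$

If $\ell_1+\ell_2>n$, then $\psi_1+\psi_2\le1$. Moreover, either $\psi_1=\psi_2=0$ or $|a^1a^2|\ge n$. Indeed, if some $\ell_j<n$ and $|a^1a^2|<n$, then $\ell_1,\ell_2<2n$, and Lemma 1 gives $|a^1a^2|=\ell_1+\ell_2>n$, a contradiction. The subtracted term in $S$ is thus at most $2/\beta$, while $F(\ell_1)+F(\ell_2)\ge4/\beta$. Again $S\ge2/\beta$. ∎

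### Proof of Proposition 2.

We use the $\mathbb Z_2$-homology cover, following Arzhantseva et al. (2012). Put $\lambda=1-\sigma^2/2$, choose $n$ with $\lambda^n\le\varepsilon/2$, and let $q=\lceil4J^2/\varepsilon\rceil$. Let $G_0$ be $q$-regular of girth greater than $8n$, with edge set $E$ and a base vertex $v_0$.

The vertices of $G$ are the pairs $(v,x)$, where $x\subseteq E$ has $\{v_0\}\triangle\{v\}$ as its set of odd-degree vertices. Join $(v,x)$ to $(v',x\triangle\{vv'\})$ for each edge $vv'$. Then $G$ covers $G_0$, so it is $q$-regular of girth greater than $8n$. Since $x$ determines $v$, we denote the vertex $(v,x)$ by $x$.

Suppose that $x\triangle x'$ has fewer than $n$ edges. It is then a forest whose odd-degree vertices are $\{v\}\triangle\{v'\}$. So it is empty or a path from $v$ to $v'$, and it lifts to a path from $x$ to $x'$. Consequently, $|xx'|\ge n$ implies $\#(x\triangle x')\ge n$.

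Take unit vectors $u_0,u_1\in\mathbb R^2$ with inner product $\lambda$. Represent the state $x$ by the unit vector
$$\xi_x=\bigotimes_{e\in E}u_{\mathbf 1\{e\in x\}},\qquad\text{so that}\qquad\langle\xi_x,\xi_{x'}\rangle=\lambda^{\#(x\triangle x')}.$$
Adjacent states are at Euclidean distance $\sqrt{2-2\lambda}=\sigma$. Use the neighbor law, and let $\phi^j(a)=-B^j(a)\,\xi_{a^j}$, with $B^j$ as in the case $J\ge3$ above.

On the star event, every comparator has cost $-1$. An agent with $\ell_j\ge n$ has cost at least $-\lambda^n$. By (2), the remaining agents have total cost at least $-2$. So $R\ge1-2/J-\varepsilon/2$ on the star event. Since $|R|\le1$ always, Lemmas 1 and 2 conclude the proof. ∎

### Proof of Proposition 3.

Consider a block in which $j$ and $k$ are active. The policies are fixed during the block. With the idle agents playing uniformly, define
$$f(x,y,z)=c^j(\pi^j(x),\pi^k(y),z),\qquad u_r=\mathbb E f(X_0,X_r,X_r)\in[-1,1],$$
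where the expectation is over the sequence of Lemma 4. The function $f$ is $1$-Lipschitz in $z$ for $\|\cdot\|$. In the round of depth $r$, Lemma 4 and stationarity give
$$\bar D^j_t=\mathbb Ef(X_{-r},X_r,X_0)-\mathbb Ef(X_0,X_r,X_0)\le u_{2r}-u_r+8r\sigma.$$
Summing over $r=1,2,\dots,2^{b-1}$ bounds the contribution of the block by
$$u_{2^b}-u_1+8\cdot2^b\sigma\le2+8\cdot2^b\sigma.$$
Each agent is active in $2T/(Jb)$ blocks and idle in $(1-2/J)T$ rounds. Lemma 3 gives the claim. ∎

### Proof of Proposition 4.

Fix a round and an agent $j$. Write $f(y^j,y^{-j},z)$ for her cost in state $z$ when every agent $i$ plays $\pi^i(y^i)$. If $(Z,Y^1,\dots,Y^J)$ is exchangeable, then swapping $Z$ and $Y^j$ gives
$$\mathbb E\big[f(Y^j,Y^{-j},Z)-f(Z,Y^{-j},Z)\big]=\mathbb E\big[f(Z,Y^{-j},Y^j)-f(Z,Y^{-j},Z)\big]\le\mathbb E\|Y^j-Z\|.\tag{3}$$

With a shared prediction $\hat Z$, let the blurs be independent samples of $Z$ given $\hat Z$. Then (3) applies, and $\bar D^j_t\le2\sigma$.

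For the general case we use the following consequence of Mendel and Naor (2007, Lemma 3.1). For every pseudometric on $m\ge2$ points and every $h>0$, there is a random partition into cells of diameter at most $h$ that cuts any given ball of radius $\rho$ with probability at most $16\rho\ln(m)/h$.

Apply this to the ball of radius $\mathrm{err}(\omega)$ around $Z$, and average over $\omega$. We obtain a fixed partition for which, with probability at least $1-16\sigma\ln(m)/h$, all predictions lie in the cell of $Z$.

Let $Y^i$ follow the marginal law of the state, conditioned on the cell of $\hat Z^i$. If that cell has zero mass, choose $Y^i$ arbitrarily. Define $\tilde Y^i$ in the same way from the cell of $Z$, and couple the two families to agree when all predictions lie in that cell. The tuple $(Z,\tilde Y^1,\dots,\tilde Y^J)$ is exchangeable, and the integrand in (3) lies in $[-2,2]$. Hence
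$$\bar D^j_t\le h+64\,\sigma\ln(m)/h.$$
Take $h=8\sqrt{\sigma\ln m}$. In both cases, Lemma 3 concludes the proof. ∎

### Proof of Proposition 5.

Take $n=\lceil\theta^2/\sigma\rceil$, $q=4J^2$, and an Erdős–Sachs graph of degree $q$ and girth greater than $8n$. Then $\ln m=O(\sigma^{-1}\theta^2\ln(1/\theta))$.

With probability $\theta$, a round is *noisy* and follows the neighbor law. Otherwise it is *exact*: $Z$ is uniform and all predictions equal $Z$.

Let $I^j=\{k\ne j:|a^ja^k|\le n\}$. Set $B^j(a)=1$ if $|I^j|\ge2J/3$ and the geodesics from $a^j$ to the $a^k$, $k\in I^j$, are nonempty with distinct first edges. Otherwise set $B^j(a)=0$. Define
$$c^j(a,z)=\theta\big(1-\psi(a^j,z)\big)-B^j(a).$$
Then $\mathbb E[\mathrm{err}]\le\theta^2/n\le\sigma$.

We claim that $\sum_jB^j(a)\le1$ for every profile. Suppose that $B^i(a)=B^j(a)=1$ with $i\ne j$. Then $a^i\ne a^j$ and $|I^i\cap I^j|\ge J/3>2$, so $|a^ia^j|\le2n$. For at most one $k\in I^i\cap I^j$ does the geodesic from $a^i$ to $a^k$ start towards $a^j$. The same holds with $i$ and $j$ exchanged. A third index $k$ gives a non-backtracking walk $a^k\to a^i\to a^j\to a^k$ of positive length at most $4n$, contradicting (U).

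Fix maps $s$, and call agent $j$ *far* if $|\hat Z^ja^j|\ge n$. Let $p$ be the expected fraction of far agents. It is the same in exact and noisy rounds, because $\hat Z^j$ is uniform in both.

In an exact round, a far agent has $\psi(a^j,Z)=0$. In a noisy round, Lemma 1 and Markov's inequality show that, with probability at least $3/4-4p$, the star event holds and at most $J/4$ agents are far. In that case $B^j(Z,a^{-j})=1$ for all $j$, since $3J/4-1\ge2J/3$. Therefore
$$\mathbb E[R]\ge\theta(1-\theta)p+\theta\max\Big\{0,\frac34-4p\Big\}-\frac1J\ge\frac{3\theta}{32}-\frac\theta{32}=\frac\theta{16}.$$
Apply Lemma 2. ∎

### Proof of Proposition 6.

Take $n=\lceil1/\sigma\rceil$ and $q=\lceil J^2/\varepsilon\rceil$. Let $G$ be bipartite and $Jq$-regular, with girth greater than $8n$. A component of the bipartite double cover of an Erdős–Sachs graph will do. By König's theorem, the edges split into perfect matchings. Group these into $q$-regular color classes $G^1,\dots,G^J$, and use the corresponding neighbor law.

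Call $a$ a *fan* if there is a vertex $x$, its center, such that for every $j$ we have $1\le|xa^j|\le n$ and the geodesic from $x$ to $a^j$ starts with color $j$. A constant profile is not a fan.

*Claim: for every vertex $y$ and profile $a$, at most two of the profiles $(y,a^{-j})$ are fans.*

Suppose that three are, say for $j=1,2,3$, with centers $x_1,x_2,x_3$. For $\{j,k,l\}=\{1,2,3\}$, the walks $y\to x_j\to a^k$ and $y\to x_j\to a^l$ are non-backtracking and have length at most $2n$. By (U), they are the geodesics from $y$ to $a^k$ and to $a^l$. Their longest common initial segment is $y\to x_j$, whose last edge has color $j$. The three pairwise common segments are therefore distinct. But among any three paths starting at $y$, the two shortest pairwise common initial segments coincide. This contradiction proves the claim.

Put $\alpha=(J+2\gamma-2)/(J\gamma^2)\le1/\gamma$, and define
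$$H(a)=\begin{cases}1&\text{if $a$ is a fan},\\ \alpha&\text{if $a$ is constant},\\ 1/\gamma&\text{otherwise},\end{cases}\qquad c^j(a,z)=\frac{H(a)+J\big(1-\psi(a^j,z)\big)}{J+1}.$$
Costs lie in $[0,1]$, and adjacent states satisfy $\|z-z'\|\le1/n\le\sigma$.

*Smoothness.* We check that $\sum_jH(a^j_\star,a^{-j})\le\gamma JH(a_\star)$. If $a_\star$ is not constant, the left side is at most $J\le\gamma JH(a_\star)$. If $a_\star$ is constant, the claim bounds it by $2+(J-2)/\gamma=\gamma J\alpha$. The other term in $c^j$ is nonnegative and depends on the profile only through $a^j$. Since $\gamma>1$, the game is $(\gamma,0)$-smooth.

*Social cost.* We have
$$C(a,z)=\frac J{J+1}\Big[H(a)+\sum_j\big(1-\psi(a^j,z)\big)\Big].$$
The minimum is attained at $a=(z,\dots,z)$, so $C^\star=J\alpha/(J+1)$. On the star event, either some $\ell_j\ge n$ or $a$ is a fan with center $Z$. In both cases the bracket is at least $1$. Lemmas 1 and 2 give $\mathbb E[C(w_t,Z_t)]\ge(1-\varepsilon)C^\star/\alpha$. ∎

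### Proof of Proposition 7.

We adapt the resampling argument of Roughgarden (2015). Let $\rho(z)$ minimize $C(\cdot,z)$. As in Lemma 3, agent $j$ has regret at most $\sqrt{2mT\ln K}$ against the actions $\rho^j(\hat Z^j_t)$.

Let $\hat Z^0_t$ be one more conditionally independent copy of the predictions. Given the past and $Z_t$, both $\hat Z^j_t$ and $\hat Z^0_t$ are independent of $w^{-j}_t$, and they have the same law. By smoothness,
$$\sum_j\mathbb E\,c^j\big(\rho^j(\hat Z^j_t),w^{-j}_t,Z_t\big)=\sum_j\mathbb E\,c^j\big(\rho^j(\hat Z^0_t),w^{-j}_t,Z_t\big)\le\delta\,\mathbb E\,C\big(\rho(\hat Z^0_t),Z_t\big)+\mu\,\mathbb E\,C(w_t,Z_t).$$
Moreover, $C(\rho(z'),z)\le C(\rho(z),z)+2J\|z-z'\|$ for all $z,z'$. Summing over $t$ and rearranging gives the result. ∎

### Proof of Proposition 8.

We use the following form of Blackwell's theorem (Blackwell, 1956). Let $v(s,\omega)$ be a vector payoff on finite sets, and let $\mathcal S$ be closed and convex. Suppose that for every law $P$ of $\omega$ there is a law $\nu$ of $s$ with $\mathbb E_{\nu\otimes P}[v]\in\mathcal S$. Then a randomized online choice of $s_t$, based on past $(s,\omega)$, brings the average payoff over $N$ rounds within expected distance $O(N^{-1/2})$ of $\mathcal S$. This holds against any nature that does not see the current $s_t$.

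Fix partners $j,k$, and let $s=(s^j,s^k)$ range over pairs of maps $\mathcal Z\to\mathcal Z$. Write $y^i=s^i(\hat z^i)$ and $\kappa=2^{b+2}/b$. With $e_{x,y}$ the standard basis of $\mathbb R^{\mathcal Z\times\mathcal Z}$, define
$$v(s,\omega)=\Big(e_{y^j,y^k}-e_{z,y^k},\ \ e_{y^j,y^k}-e_{y^j,z},\ \ \|y^j-z\|-\kappa\,\mathrm{err}(\omega),\ \ \|y^k-z\|-\kappa\,\mathrm{err}(\omega)\Big).$$
Let $\mathcal S$ be the set where the first two components have $\ell_1$-norm at most $2/b$ and the last two are nonpositive.

Given $P$, draw $r$ uniformly from $\{1,2,4,\dots,2^{b-1}\}$. Then draw the values of $s^j$ and $s^k$ independently from the blurs of depth $r$, choosing arbitrarily at predictions of probability zero. Let $\Gamma_r$ be the law of $(X_0,X_r)$. By Lemma 4, each of the first two components has mean
$$\frac1b\sum_r(\Gamma_{2r}-\Gamma_r)=\frac1b(\Gamma_{2^b}-\Gamma_1),$$
and the last two have nonpositive mean. So Blackwell's condition holds.

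Now use the updates of Algorithm 1 with $N=\lceil\sqrt T\rceil$, rotating the active pair as in the doubling schedule. In each block, the pair runs a fresh copy of Blackwell's strategy, using the shared coins and the disclosed predictions. Each active agent $i$ plays $\pi^i(s^i_t(\hat Z^i_t))$.

With the idle agents playing uniformly, put $g(x,y)=c^j(\pi^j(x),\pi^k(y),y)\in[-1,1]$. This function is fixed during the block, and
$$D^j_t\le g(y^j_t,y^k_t)-g(Z_t,y^k_t)+2\|y^k_t-Z_t\|.$$
Let $\bar v$ be the average vector payoff over a complete block. Then
$$\sum_{t\in\text{block}}D^j_t\le\frac{2N}b+2\kappa\sum_{t\in\text{block}}\mathrm{err}(\omega_t)+O\big(N\operatorname{dist}(\bar v,\mathcal S)\big).$$
The same bound holds for $k$, using the second and third components.

Summed over all blocks, the distance terms have expectation $O(T/\sqrt N)=O(T^{3/4})$. Each agent is active in $2T/J+O(N)$ rounds, and an incomplete last block contributes $O(N)$. The first part of Lemma 3 adds another $O(T^{3/4})$, which completes the proof. ∎
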